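# Economies of Scale in Shipper Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

Shippers pool truckload lanes in order to form tours with little empty travel, but a tour may have at most $K$ legs. We ask how the remaining empty travel depends on $K$ and on the number $n$ of lanes. Let $m=\lfloor K/2\rfloor$. For independent uniform endpoints in the unit square, the expected minimum repositioning distance has order $n^{1/2+1/(2m)}+\sqrt{n\log n}$, uniformly in $K$. The restriction on tours becomes asymptotically free at the sharp threshold $K=2\log n/\log\log n$. For independent endpoints with a common bounded density on the square, if $m\to\infty$ and $n^{1/m}/\log n\to\infty$, the distance is asymptotic to $\sqrt{2/(\pi e)}\,e^{h/2}\,n^{1/2+1/(2m)}$, where $h$ is the differential entropy of the density. These results describe the optimum and do not provide an efficient algorithm for finding it.

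## 1 Introduction

A logistics network has two ways to reduce empty truck movements. It can recruit more shippers, or it can persuade carriers to accept tours with more legs. Both are costly, so it matters how much each of them saves.

Ergun, Kuyzu, and Savelsbergh [8] introduced the *cardinality constrained lane covering problem* (CCLCP), which seeks a cheapest set of cycles, each with at most $K$ arcs, that covers a given set of lanes. In their experiments with $K=5$, the repositioning share of the greedy solution fell from 10–22% with 100 lanes to 4–7% with 1500 lanes. They attributed this to the growing supply of good cycles. Their observation suggests two questions. At what rate does repositioning disappear as a network grows? How many legs must be allowed before the network enjoys the full benefit of its size?

We answer both questions for lanes with independent uniform endpoints in the unit square. The optimal expected repositioning distance per lane has the following order.

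| legs allowed | 2 or 3 | 4 or 5 | 6 or 7 | $2m$ or $2m+1$ ($m$ fixed) | unlimited |
|---|---|---|---|---|---|
| distance per lane | $1$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-1/2+1/(2m)}$ | $\sqrt{\log n/n}$ |

At these rates, halving the distance per lane takes sixteen times as many lanes when $K=5$, and eight times as many when $K=6$. The full benefit arrives at $K=2\log n/\log\log n$ (Corollary 1).

Our upper bound on the price of the constraint does not depend on geography. It holds for arbitrary origins and destinations in the square, provided they are paired uniformly at random (Theorem 2).

For growing $K$ below the threshold, we also find the leading constant for every bounded endpoint density $\rho$ (Theorem 3). Clustering affects this constant through the entropy of $\rho$. By contrast, the length of a random traveling salesman tour is governed by $\int\sqrt\rho$ [4].

## 2 Problem Definition and a Lower Bound

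### 2.1 Random Lane Covering Problem

Lane $i\in[n]$ runs from $X_i$ to $Y_i$, both in $[0,1)^2$. The digraph on these points is complete and has Euclidean costs. Let $K\ge2$ and $m=\lfloor K/2\rfloor$, and let $\mathcal P_m$ be the set of permutations of $[n]$ with no cycle longer than $m$. Define

$$R_m=\min_{\tau\in\mathcal P_m}\sum_{i=1}^n|Y_i-X_{\tau(i)}|.$$

Suppose the $2n$ endpoints are distinct. Then no two lanes are consecutive on a cycle, so a feasible cycle contains at most $m$ lanes. Assign each lane to one cycle that covers it, and shortcut everything else. This shows that the optimal value of the CCLCP is $\sum_i|X_i-Y_i|+R_m$. Thus $R_m$ is the minimum repositioning distance. Without the constraint we obtain the value $R_\infty$ of an assignment problem.

In the *$\rho$-model*, all $2n$ endpoints are independent with a fixed bounded density $\rho$ on the square. Logarithms are natural, and we write

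$$h=-\int\rho\log\rho,\qquad \beta=\sqrt{\frac{2}{\pi e}}\approx0.484,\qquad \varepsilon_s=s^{-1/2+1/(2m)} .$$

In particular, $n\varepsilon_n=n^{1/2+1/(2m)}$.

### 2.2 A Counting Bound

**Theorem 1** *Let $\eta_m=\frac1m\log(em(m+1))$ and fix $0<\delta<1$. In the $\rho$-model, uniformly in $m$ as $n\to\infty$,*

$$\Pr\big(R_m\le(1-\delta)\,\beta\, e^{(h-\eta_m)/2}\,n\varepsilon_n\big)\to0 .$$

**Proof:** Let $u=n/m$ and $\theta=\lceil u\rceil$. Every member of $\mathcal P_m$ has at least $u$ cycles. The sum of $\theta^{\mathrm{cyc}(\tau)}$ over all permutations, where $\mathrm{cyc}$ counts cycles, is $n!\binom{n+\theta-1}{\theta-1}\le n!\,(e(m+1))^u$. Hence

$$|\mathcal P_m|\le n!\,n^{-n/m}e^{n\eta_m}.$$

By the law of large numbers, the event $\mathcal T=\{\prod_i\rho(X_i)\le e^{n(\delta-h)}\}$ has probability tending to 1. The set $\{z\in(\mathbb R^2)^n:\sum|z_i|\le t\}$ has volume $(2\pi)^nt^{2n}/(2n)!$. Conditioning on the destinations, we find for each fixed $\tau$ that

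$$\Pr\Big(\mathcal T\text{ and }\sum_i|Y_i-X_{\tau(i)}|\le t\Big)\le e^{n(\delta-h)}\Big(\frac{\pi e^2t^2}{2n^2}\Big)^n .$$

Take $t$ as in the statement, sum over $\mathcal P_m$, and use $n!\le en(n/e)^n$. The total is at most $en\,((1-\delta)^2e^\delta)^n$, which tends to 0. □

Observe that $\eta_m\le2$ for all $m$, and that $\eta_m\to0$ as $m\to\infty$.

## 3 Literature

The guarantees we know of for the CCLCP concern the worst case. Immorlica et al. [10] proved that the greedy algorithm of [8] is a $(1+\ln2)$-approximation for metric costs. Such a factor applies to total cost and does not determine the much smaller repositioning term.

The unconstrained random problem is well understood. In the $\rho$-model,

$$\mathbb E R_\infty=O(\sqrt{n\log n}),\quad\text{and}\quad \mathbb E R_\infty=\Theta(\sqrt{n\log n})\ \text{ for uniform }\rho. \tag{1}$$

The uniform case is due to Ajtai et al. [1], and the general upper bound to Talagrand. Bobkov and Ledoux [6] give proofs of both. Daganzo and Smilowitz [7] study related estimates for transportation problems.

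The closest work is that of Treleaven et al. [14], who serve random lanes with a single tour. They observe that the optimal assignment links the lanes according to a uniformly random permutation, and they merge its few cycles. We start from the same observation, but we must break that permutation into at least $n/m$ cycles.

For $m=2$, our problem is a matching problem in four dimensions, where the exponent $3/4$ is familiar [3]. For $m\ge3$ it resembles the random axial assignment problem, whose order of magnitude was found by Frankston et al. [9]. Their costs are independent, whereas all our cycle costs are determined by $2n$ points. We know of no earlier determination of the order of $R_m$ for $m\ge3$, of the threshold, or of the constant.

Several of our tools are borrowed. Lemma 1 is Maurey's martingale argument [11]. The character expansion in Lemma 2 was used for a different purpose by Alon and Kozma [2]. Planting combined with a truncated second moment appears, for example, in Mossel et al. [12]. The passage from relative entropy to expectations in Theorem 3 follows Bobkov and Götze [5].

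## 4 The Price of the Cardinality Constraint

### 4.1 Permutation Formulation

Fix $n$ origins and $n$ destinations in $[0,1)^2$, and form lanes by a uniformly random bijection. We call this a *random pairing*. The $\rho$-model is a random pairing once we condition on the origins and on the unordered set of destinations.

Label the points so that an optimal assignment matches destination $y_j$ to origin $x_j$. Lane $i$ then runs from $x_i$ to $y_{\varphi(i)}$, where $\varphi$ is a uniform permutation. The triangle inequality gives

$$R_m\le R_\infty+f(\varphi),\qquad f(\varphi)=\min_{\tau\in\mathcal P_m}\sum_i|x_{\varphi(i)}-x_{\tau(i)}|. \tag{2}$$

We may assume $m\ge2$ until Theorem 2.

Fix $0<r\le1$ and let $r_j=2^jr$. The *cells of level $j\ge0$* are the half-open squares of the grid of side $r_j$ anchored at $(0,0)$. Let $J$ be the first level with $r_J\ge1$, so that $r_J<2$.

For $S\subseteq[n]$, let $G_j\le\mathrm{Sym}(S)$ be the group of permutations that keep each origin within its cell of level $j$. These groups increase with $j$, and $G_J=\mathrm{Sym}(S)$. For a function $F$ on $\mathrm{Sym}(S)$, put

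$$M_jF(\varphi)=\frac1{|G_j|}\sum_{g\in G_j}F(g\varphi).$$

Norms and inner products refer to the uniform probability measure. The $M_j$ are orthogonal projections with decreasing ranges.

Call $F$ *smooth* if $|F(t\varphi)-F(\varphi)|\le3r_j$ for all $\varphi$, all $j$, and all transpositions $t\in G_j$. The function $f$ is smooth, because such a transposition changes two terms in (2), each by at most $\sqrt2r_j$. The function $M_0f$ is also smooth, because $gt\varphi=(gtg^{-1})g\varphi$ and $gtg^{-1}$ is a transposition in $G_j$ for $g\in G_0$.

**Lemma 1** *Let $F$ be smooth, $|S|=s$, and $\varphi$ uniform. Then for all real $\lambda$,*

$$\|F-M_jF\|\le\tfrac32r_j\sqrt s,\qquad \mathbb E\,e^{\lambda(F-M_jF)(\varphi)}\le e^{9\lambda^2r_j^2s/8}.$$

**Proof:** Fix $\varphi_0$ and reveal a uniform $g\in G_j$ one value at a time. Two candidates for the next value lie in the same cell, and their transposition matches the two sets of completions bijectively. Each increment of the Doob martingale of $F(g\varphi_0)$ therefore lies, conditionally, in an interval of length $3r_j$. Sum the variances for the first bound, and apply Hoeffding's lemma for the second. Then average over $\varphi_0$. □

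### 4.2 Planting Cycles

Let $\varphi^+\in\mathrm{Sym}(S)$ consist of a uniformly chosen $m$-cycle and a uniform permutation of the other $s-m$ points. Its density with respect to the uniform measure is

$$Z(\varphi)=m\cdot\#\{m\text{-cycles of }\varphi\}.$$

The next lemma shows that a coarse grid barely detects the planted cycle.

**Lemma 2** *If $s>2m$ and the origins in $S$ occupy $V$ cells of level $j$, then*

$$\|M_jZ-1\|^2\le \frac{m\,V^2(V+m)^{m-2}}{(s-2m)^m}.$$

**Proof:** We use standard facts from [13, Chapter 7]. Let $\chi^\lambda$ be the irreducible character indexed by the partition $\lambda$, and let $d_\lambda$ be its degree.

The Frobenius characteristic of $Z$ is the power sum $p_m$ times the complete symmetric function of degree $s-m$. By the Murnaghan–Nakayama rule, $Z$ is a signed sum of the $\chi^\lambda$ for which $\lambda$ arises by adding a border strip of size $m$ to the row $(s-m)$. Since $s>2m$, the strip lies either entirely in the first row or entirely below it. Hence

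$$Z=1+\sum_\nu\pm\chi^{(s-m,\nu)},$$

where $\nu$ ranges over the $m$ hooks of size $m$.

Averaging the representation $\lambda$ over $G_j$ gives the projection onto its $G_j$-invariant vectors. Let $\kappa_\lambda$ be the rank of this projection. By Schur orthogonality, the functions $M_j\chi^\lambda$ are orthogonal and $\|M_j\chi^\lambda\|^2=\kappa_\lambda/d_\lambda$.

By Young's rule, $\kappa_\lambda$ counts semistandard tableaux of shape $\lambda$ whose content is the list of cell occupancies. For $\lambda=(s-m,\nu)$, such a tableau is determined by its part of shape $\nu$, which has entries in $\{2,\dots,V\}$. The hook-content formula gives

$$\kappa_\lambda\le\frac{d_\nu}{m!}(V-1)V\cdots(V+m-2)\le\frac{d_\nu}{m!}V^2(V+m)^{m-2}.$$

Counting the standard tableaux that have $1,\dots,m$ in the first row gives

$$d_\lambda\ge\binom{s-m}{m}d_\nu\ge\frac{d_\nu}{m!}(s-2m)^m .$$

Divide and sum over the hooks. □

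**Lemma 3** *Let $F$ be smooth with $M_0F=F$, and let $s\ge16m^2$. Then*

$$|\mathbb EF(\varphi^+)-\mathbb EF(\varphi)|\le12\sqrt m\,\varepsilon_s+24m\,\varepsilon_s\,\mathbf 1[r<4\varepsilon_s].$$

**Proof:** Let $b$ be the first level with $r_b\ge4\varepsilon_s$. We treat the fine and coarse levels separately.

1. *Replacing $F$ by $M_bF$.* This changes nothing if $b=0$. Otherwise $r<4\varepsilon_s$ and $r_b<8\varepsilon_s$. Condition on the planted cycle, with point set $A$, and fix $g\in G_b$. By correcting one value at a time, we find a product $g'$ of at most $m$ transpositions in $G_b$ that agrees with $g$ on $A$.

   Both $g\varphi^+$ and $g'\varphi^+$ are uniform among the permutations with the same prescribed values on $A$. Smoothness now yields
   $$|\mathbb EM_bF(\varphi^+)-\mathbb EF(\varphi^+)|\le3mr_b\le24m\varepsilon_s .$$

2. *Comparing the two measures.* Since $M_JF$ is the constant $\mathbb EF(\varphi)$,
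   $$\mathbb EM_bF(\varphi^+)-\mathbb EF(\varphi)=\sum_{b\le j<J}\langle M_jF-M_{j+1}F,\;M_jZ-1\rangle .$$
   By Lemma 1, $\|M_jF-M_{j+1}F\|\le\|F-M_{j+1}F\|\le3r_j\sqrt s$.

   For these levels, $V\le4/r_j^2\le s^{1-1/m}/4$. Also $m\le s^{1-1/m}/4$ and $s-2m\ge s/2$. Thus $(V+m)/(s-2m)\le s^{-1/m}$, and Lemma 2 gives
   $$\|M_jZ-1\|\le8\sqrt m\,s^{-3/2+1/m}\,r_j^{-2}.$$
   The $j$th term is at most $24\sqrt m\,\varepsilon_s^2/r_j$ in absolute value. These bounds sum to at most $48\sqrt m\,\varepsilon_s^2/r_b\le12\sqrt m\,\varepsilon_s$. □

Now plant $m$-cycles repeatedly on the unused points of $[n]$ until fewer than $m$ remain, and leave those fixed. Call the resulting permutation $\tau\in\mathcal P_m$.

**Lemma 4** *If $F$ is smooth on $\mathrm{Sym}([n])$ and $M_0F=F$, then*

$$|\mathbb EF(\tau)-\mathbb EF(\varphi)|\le n\varepsilon_n\Big(\frac{24}{\sqrt m}+48\min\Big\{1,\frac{4\varepsilon_n}r\Big\}\Big)+96m^2 .$$

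**Proof:** At each stage, complete the cycles planted so far by a uniform permutation of the unused set $S$. Given those cycles, $F$ is a smooth, $G_0$-invariant function on $\mathrm{Sym}(S)$. Lemma 3 therefore bounds the change caused by the next cycle, for $s=n,n-m,\dots$ as long as $s\ge16m^2$. After that, any two completions differ by fewer than $16m^2$ transpositions, and each of these changes $F$ by at most 6.

The sum of $m\varepsilon_s$ over the stages with $s\le s_1$ is at most $\int_0^{s_1}\varepsilon_u\,du\le2s_1\varepsilon_{s_1}$. Taking $s_1=n$ handles the first term of Lemma 3. For the second term, let $s_1$ be the largest stage with $r<4\varepsilon_{s_1}$, if there is one. Then $s_1\varepsilon_{s_1}\le n\varepsilon_n$, and also

$$s_1\varepsilon_{s_1}=\frac{s_1^{1/m}}{\varepsilon_{s_1}}\le\frac{4n^{1/m}}r=\frac{4n\varepsilon_n^2}r. \qquad\square$$

### 4.3 The Scaling Law

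**Theorem 2** *There is an absolute constant $C$ such that, for all $n\ge2$, all $m\ge1$, and any origins and destinations in $[0,1)^2$, a random pairing satisfies*

$$0\le\mathbb ER_m-R_\infty\le\mathbb Ef(\varphi)\le Cn^{1/2+1/(2m)}.$$

**Proof:** The first inequality is clear and the second is (2). For $m=1$ we have $f\le\sqrt2n$.

For $m\ge2$, apply Lemma 4 to $F=M_0f$. We have $\mathbb EF(\varphi)=\mathbb Ef(\varphi)$. Moreover $F(\tau)\le\sqrt2rn$, since $\tau$ is a candidate in the minimum defining $f(g\tau)$. Letting $r\to0$ gives

$$\mathbb Ef(\varphi)\le65n\varepsilon_n+96m^2 .$$

This suffices for $m\le m_0=\lceil\log n\rceil+1$. For larger $m$, use the bound for $m_0$. This is allowed because $f$ is nonincreasing in $m$, and it suffices because $n^{1/(2m_0)}\le\sqrt e$. □

**Corollary 1** *For independent uniform endpoints, uniformly in $m$ as $n\to\infty$,*

$$\mathbb ER_m=\Theta\big(n^{1/2+1/(2m)}+\sqrt{n\log n}\big).$$

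*Moreover, for each fixed $\delta>0$,*

$$\frac{\mathbb ER_m}{\mathbb ER_\infty}\to\begin{cases}1&\text{if }K\ge(2+\delta)\log n/\log\log n,\\ \infty&\text{if }K\le(2-\delta)\log n/\log\log n.\end{cases}$$

**Proof:** The order follows from Theorems 1 and 2, from (1), and from $R_m\ge R_\infty$. In the first case $n^{1/m}=o(\log n)$, so Theorem 2 gives $\mathbb ER_m-\mathbb ER_\infty=o(\sqrt{n\log n})$. In the second case $n^{1/m}/\log n\to\infty$, and Theorem 1 applies. □

## 5 The Asymptotic Constant

We now show that Theorem 1 is asymptotically exact for growing $m$ below the threshold. We plant all cycles at once, using a carefully chosen distribution of repositioning moves. We then show that the planted instance is close to a random one in relative entropy.

Throughout this section $m\to\infty$ and $\Delta=n^{1/m}\to\infty$, so eventually $m\le\log n$. In Lemma 5 we assume that $k=n/m$ is an integer. Then $\tau$ is uniform on the set $\mathcal C$ of permutations whose cycles all have length $m$. A *cell* now means a cell of level 0.

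### 5.1 An Entropy Estimate

**Lemma 5** *Suppose each cell contains at most $n^{1/4}$ origins. Let $\sigma\in G_0$ be independent of $\tau$ and have law $\mu$. Suppose there are real weights $w_i(\sigma)$ such that, uniformly over the support of $\mu$:*

*(a) for every $U\subseteq[n]$,*
$$\mu\{\sigma':\sigma'|_U=\sigma|_U\}\le\exp\big(o(n)-w(U)\big),\qquad\text{where } w(U)=\sum_{i\in U}w_i(\sigma);$$

*(b) $\sum_i(w_i-\log\Delta)=o(n)$ and $\sum_i(w_i-\log\Delta)^2=O(n)$.*

*Then the law $\nu$ of $\sigma\tau$ has relative entropy $\mathrm{KL}=\mathbb E\log(n!\,\nu(\sigma\tau))=o(n)$.*

**Proof:** We introduce a penalty with small mean and bound a second moment discounted by that penalty.

1. *The penalty.* Let $\ell_0=\lceil\log n\rceil$ and $t_\ell=\max\{1,2\ell-2\}$. A set of $\ell\le\ell_0$ cycles of $\tau$ is *crowded* if its $\ell m$ points occupy at most $\ell m-t_\ell$ cells. Let $D(\tau)$ be the number of crowded sets, and put
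   $$W=\sum_{\gamma\text{ a cycle of }\tau}\big(\log n-w(\gamma)\big)_++\Big(D(\tau)+\frac k{\ell_0}\Big)\log n .$$

   Generate $\tau$ by cutting a random ordering of $[n]$ into blocks of length $m$. Given $\sigma$, each block is a uniform $m$-subset. By (b), $w(\gamma)-\log n$ has mean $o(m)$ and variance $O(m)$. The first sum in $W$ thus has mean $o(n)$.

   Next reveal the points of $\ell$ specified blocks, of which there are at most $\ell_0^2$. Each point falls in an already occupied cell with conditional probability at most $\ell_0^2n^{1/4}/(n-\ell_0^2)$. For large $n$, the blocks are therefore crowded with probability at most $n^{-2t_\ell/3}$. Hence
   $$\mathbb ED\le\sum_{\ell\ge1} n^{\ell-2t_\ell/3}=O(n^{2/3}),$$
   and so $\mathbb EW=o(n)$.

   By Jensen's inequality, $\mathrm{KL}\le\mathbb EW+\log B$, where
   $$B=\mathbb E\big[e^{-W}n!\,\nu(\sigma\tau)\big]=\frac{n!}{|\mathcal C|^2}\sum_{\sigma,\sigma'}\mu(\sigma)\mu(\sigma')\sum_{\substack{\tau\in\mathcal C\\ \xi\tau\in\mathcal C}}e^{-W(\sigma,\tau)}$$
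   and $\xi=\sigma'^{-1}\sigma\in G_0$. It remains to show that $B\le e^{o(n)}$.

2. *Components.* Consider one term of this sum and write $\tau'=\xi\tau$. Suppose $\tau$ and $\tau'$ have exactly $j$ cycles in common. Let $U$ be their union and put $u=n-jm$. Then $\xi$ fixes $U$ pointwise, so $\sigma'|_U=\sigma|_U$.

   Form a bipartite multigraph $\Gamma$ whose vertices are the other $2(k-j)$ cycles of $\tau$ and $\tau'$. Each point $i\notin U$ gives an edge joining the two cycles that contain it. Let $c$ be the number of components of $\Gamma$. We claim that
   $$c\le D(\tau)+k/\ell_0. \tag{3}$$

   Take a component with point set $A$. It has the same number $\ell$ of cycles from each permutation, and $A$ is invariant under $\xi$. Write $\xi|_A$ as a product of $t=\ell m-\mathrm{cyc}(\xi|_A)$ transpositions. Multiply $\tau|_A$ by them in turn. Each one merges two cycles or splits one.

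   Together with $\tau|_A$, these transpositions generate a transitive group on $A$. So at least $\ell-1$ of them join two orbits of the group generated so far, and each of those is a merge. We end with $\ell$ cycles, so there are equally many splits and $t\ge2\ell-2$. Also $t\ge1$, since $A$ is not a common cycle.

   Each cycle of $\xi$ lies in one cell, so $A$ occupies at most $\ell m-t_\ell$ cells. Components with $\ell\le\ell_0$ are thus crowded, and there are at most $k/\ell_0$ others. This proves (3). It follows that
   $$e^{-W}\le n^{-j}\,e^{w(U)}\,n^{-c}. \tag{4}$$

3. *Counting.* Fix $\xi$ and the common cycles. Let $E$ be the edge set of a spanning forest of $\Gamma$, of size $v=2(k-j)-c$. We claim that $E$ and the values of $\tau$ outside $E$ determine $\tau$.

   Knowing $\tau(i)$ is equivalent to knowing $\tau'(i)$. While some values are unknown, the corresponding edges form a forest, which has a leaf. The known part of $\tau$ or $\tau'$ then contains a path on $m$ points whose last point has an unknown image. Any such path must close into a cycle, which reveals one more value. This proves the claim.

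   For each $v$ there are consequently at most $\binom uv\,u!/v!$ possibilities for $\tau$. Summing over them,
   $$\sum_\tau n^{-c}\le u!\,n^{-2(k-j)}\sum_{v\le2k}\Big(\frac{n^v}{v!}\Big)^2\le u!\,n^{-2(k-j)}\Big(\frac{em}2\Big)^{4k}. \tag{5}$$
   The last factor is $e^{o(n)}$ because $m\to\infty$.

4. *Summation.* Fix $\sigma$. There are $n!/(u!\,j!\,m^j)$ choices for the common cycles. For each choice, apply (4) and (5), and then sum over the $\sigma'$ that agree with $\sigma$ on $U$. By (a), this cancels $e^{w(U)}$ up to a factor $e^{o(n)}$. We obtain
   $$B\le e^{o(n)}\Big(\frac{n!}{|\mathcal C|\,n^k}\Big)^2\sum_j\frac{(n/m)^j}{j!}\le e^{o(n)+k},$$
   since $n!/|\mathcal C|=k!\,m^k\le n^k$. As $k=o(n)$, the proof is complete. □

### 5.2 Choosing the Repositioning Moves

For a doubly stochastic matrix $P$ indexed by $\{1,\dots,q\}^2$, define

$$\Lambda=\frac1{q^2}\sum_{a,b}P(a,b)\,|a-b|,\qquad H=-\frac1{q^2}\sum_{a,b}P(a,b)\log P(a,b).$$

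**Lemma 6** *For every $\delta>0$ there are $q$ and a rational doubly stochastic $P$ such that*

$$\Lambda+\sqrt2\le(1+\delta)\sqrt{2/\pi}\;e^{H/2-1}\qquad\text{and}\qquad e^{H/2}\le\delta q .$$

**Proof:** Consider the distribution $p(z)\propto e^{-|z|/t}$ on $\mathbb Z^2$. As $t\to\infty$, Riemann sums show that its mean length is $(2+o(1))t$ and its entropy is $\log(2\pi t^2)+2+o(1)$. For large $t$, these two quantities satisfy the first inequality strictly. This remains true after approximating $p$ by a finitely supported rational distribution with $p(z)=p(-z)$.

Put $P(a,b)=p(b-a)$ for $b\ne a$, and place the remaining mass on the diagonal. The matrix is symmetric and hence doubly stochastic. As $q\to\infty$, $\Lambda$ and $H$ converge to the mean length and entropy of $p$. A large $q$ therefore satisfies both inequalities. □

**Theorem 3** *In the $\rho$-model, if $m\to\infty$ and $n^{1/m}/\log n\to\infty$, then*

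$$\frac{R_m}{n^{1/2+1/(2m)}}\longrightarrow\sqrt{\frac2{\pi e}}\;e^{h/2}\qquad\text{in }L^1 .$$

**Proof:** Theorem 1 gives the lower bound in probability, so it suffices to prove a matching upper bound on the mean. Serving fewer than $m$ lanes individually costs $O(\log n)$, so we may assume $m\mid n$. By (1), $\mathbb ER_\infty=o(n\varepsilon_n)$. By (2), it remains to bound $\mathbb Ef(\varphi)$.

Fix $\delta>0$, take $q$ and $P$ from Lemma 6, and let $T$ be a common denominator of the entries of $P$. Set

$$\alpha=\varepsilon_n\,e^{(h+1-H)/2},\qquad r=q\alpha .$$

Then $n\alpha^2=\Delta e^{h+1-H}$, and $O(n/\Delta)$ cells meet the square. Divide each cell $Q$ into $q^2$ subcells of side $\alpha$. Let $n_Q$ and $n_{Q,a}$ count the origins in $Q$ and in its subcell $a$. Put $N_Q=T\lfloor n_Q/(Tq^2)\rfloor$.

1. *Typical origins.* Define $\hat\rho=n_{Q,a}/(n\alpha^2)$ on each subcell and $\tilde\rho=N_Q/(n\alpha^2)$ on each cell. Both converge to $\rho$ in $L^2$, in probability. Indeed, grid averages of $\rho$ converge to $\rho$ in $L^2$, the integrated sampling variance is at most $1/(n\alpha^2)$, and the rounding error is at most $T/(n\alpha^2)$ pointwise.

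   The expected occupancy of a cell is $O(\Delta)=n^{o(1)}$. By Chernoff's bound, every $n_Q$ is at most $n^{1/4}$ with probability tending to 1.

   By Theorem 2, configurations of origins of total probability $o(1)$ contribute $o(n\varepsilon_n)$ to $\mathbb Ef$. We may therefore fix the origins and assume the occupancy bound and both $L^2$ convergences.

2. *Construction of $\sigma$.* In each cell form $q^2$ disjoint groups of $N_Q$ origins, indexed by the subcells. First put $\min\{N_Q,n_{Q,a}\}$ origins of subcell $a$ into group $a$, and then fill the groups arbitrarily. At most $n\|\tilde\rho-\hat\rho\|_1=o(n)$ origins are in a group other than that of their subcell. Only $O(n/\Delta)$ origins are ungrouped, and $\sigma$ fixes them.

   Label the members of group $a$ uniformly at random, subject to exactly $N_QP(a,b)$ of them receiving label $b$. Exactly $N_Q$ origins of the cell then have label $b$. Let $\sigma$ map them onto group $b$ by a uniform bijection. All these choices are independent.

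   For every outcome, $\sigma\in G_0$ and
   $$f(\sigma\tau)\le\sum_i|x_{\sigma(i)}-x_i|\le n\alpha(\Lambda+\sqrt2)+o(nr)\le(1+\delta+o(1))\,\beta e^{h/2}n\varepsilon_n. \tag{6}$$

3. *Hypotheses of Lemma 5.* If $i$ is in group $a$ of $Q$ and has label $b$, put
   $$w_i=\log\frac{N_Q}{eP(a,b)}.$$
   Put $w_i=0$ if $i$ is ungrouped.

   The labels in group $a$ are independent samples from $P(a,\cdot)$, conditioned on having exactly their expected counts. This count vector is the most likely one, so it has probability at least $(N_Q+1)^{-q^2}$. Furthermore, a uniform bijection between two sets of size $N$ takes $u$ prescribed values with probability $(N-u)!/N!\le(e/N)^u$.

   These two facts give (a), with an error in the exponent of at most
   $$q^4\sum_Q\log(N_Q+1)\le q^4\sum_Q\sqrt{N_Q}=O(n/\sqrt\Delta).$$

   For a grouped origin,
   $$w_i-\log\Delta=\log\tilde\rho(x_i)+h-H-\log P(a,b).$$
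   The sum of these terms is $n\int\tilde\rho\,(\log\tilde\rho+h)$, which is $o(n)$ by the $L^2$ convergence on a bounded region. The sum of their squares is $O(n)$, since $x\log^2x=O(1+x^2)$. Ungrouped origins contribute $O(n\log^2\Delta/\Delta)$ to either sum. Thus (b) holds, and $\mathrm{KL}=o(n)$.

4. *Removing the planting.* Let $F=M_0f$. For any function $\Phi$, the entropy inequality states that $\mathbb E\Phi(\sigma\tau)\le\mathrm{KL}+\log\mathbb Ee^{\Phi(\varphi)}$. Apply it to $\Phi=\lambda(F-f)$, use Lemma 1, and optimize over $\lambda>0$. This gives
   $$\mathbb E(F-f)(\sigma\tau)\le3r\sqrt{n\,\mathrm{KL}/2}=o(n\varepsilon_n). \tag{7}$$

   Since $\sigma\in G_0$, we have $F(\sigma\tau)=F(\tau)$. Also $\varepsilon_n/r\le\delta e^{-h/2}$ by Lemma 6. Lemma 4 therefore yields
   $$\mathbb Ef(\varphi)=\mathbb EF(\varphi)\le\mathbb EF(\sigma\tau)+\big(192\,\delta e^{-h/2}+o(1)\big)n\varepsilon_n .$$
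   Combine this with (6) and (7), and let $\delta\to0$. □

Theorem 3 also describes large fixed values of $K$. Take the lower and upper limits of $\mathbb ER_m/n^{1/2+1/(2m)}$ as $n\to\infty$ with $m$ fixed. Both tend to $\beta e^{h/2}$ as $m\to\infty$, since otherwise a diagonal sequence would contradict the theorem.

## 6 Conclusions

For uniformly random lanes, repositioning has two sources. The imbalance between origins and destinations accounts for a distance of order $\sqrt{n\log n}$. The need to close every tour after at most $m$ lanes accounts for a distance of order $n^{1/2+1/(2m)}$. The second source dominates until tours may have about $2\log n/\log\log n$ legs. When it dominates and $m$ grows, a bounded endpoint density affects the leading term only through its entropy.

Several questions remain. We have not shown that the normalized optimum converges for each fixed $K\ge6$, and in the window $n^{1/m}=\Theta(\log n)$ we know only its order. The instances of [8] have shared endpoints and a prescribed share of short lanes, which the $\rho$-model does not capture. Finally, our upper bounds are existence results. It would be valuable to know whether the greedy algorithm of [8] attains the optimal order, and whether any efficient algorithm attains the constant.
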